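\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathscr{A}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence and computation of maximal elements:\\ A classification of rationality axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which rationality axioms allow a maximal element of a convex preference relation to be approximated quickly. The task is to find an alternative beaten by less than a fraction $\delta$ of all alternatives, by querying strict upper contour sets. For every system of universal axioms written with the preference relation alone, exactly one of three cases occurs. If the axioms permit a cycle, such an alternative may not exist. If they forbid cycles but permit arbitrarily long chains of improvements without shortcuts, then $\Theta(1/\delta)$ queries are needed, as in exhaustive search. Otherwise these chains have length at most some $k$, and a randomized algorithm succeeds with $(\log_2(1/\delta)+8)^k$ queries. The exponent is optimal for every $k$. In each fixed dimension, the algorithm runs in polylogarithmic time using only comparisons and normal vectors. The same condition on chains also yields maximal elements of norm continuous convex preferences on weakly compact subsets of Banach spaces, where acyclicity alone does not.
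\end{abstract}

\section{Introduction}

A consumer needs very little rationality in order to have a maximal element. On a compact convex set, a continuous preference has one if it is acyclic~\cite{Bergstrom,Walker}, and also if its strict upper contour sets are convex~\cite{Browder}. These theorems do not say how much rationality is needed to \emph{find} such an element.

Bueno, Cotrina and Garc\'ia~\cite{BCG} approached both existence and computation through normal cones to the strict upper contour sets. Their existence theorem assumes neither completeness nor transitivity. Their algorithm, however, requires a function $f$ such that $x\succ y$ exactly when $f(x,z)>f(y,z)$, so $f(\cdot,z)$ is a utility function for the strict preference. Scheinberg and Xiong~\cite{SX} recently obtained complexity bounds without a utility function, for complete and transitive relations. Cutting plane methods work when the contour sets are nested, see Remark~\ref{rem:transitive}, and they solve variational problems that have a Minty solution~\cite{AFSZ,SFJ}. At the other extreme, Brouwer fixed points require exponentially many function evaluations~\cite{HPV}. Many weakenings of transitivity lie in between, see for instance~\cite{Chaturvedi,GW}. To our knowledge, the boundary between the easy and the hard ones had not been located.

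We locate this boundary for all systems of universal axioms at once. It is determined by one number, the \emph{index}: the greatest length of a chain of strict improvements in which no term is strictly preferred to a non-adjacent term. Transitive relations have index at most one. Suppose that we seek a point of $[0,1]^n$ whose strict upper contour set has volume less than $\varepsilon^n$. Our main result, Theorem~\ref{thm:main}, gives the following alternative for axioms that exclude cycles.
\begin{itemize}
\item If the axioms do not bound the index, the number of contour sets that must be inspected is of order $\varepsilon^{-n}$.
\item If they bound it by $k$, then $(n\log_2(1/\varepsilon)+8)^k$ contour sets suffice. Without further axioms, the exponent $k$ cannot be lowered.
\end{itemize}
Thus no system of axioms has an intermediate complexity. Acyclicity alone leaves nothing better than exhaustive search, even for complete, continuous relations with convex strict upper contour sets. Adding any rule that forces a shortcut in long chains reduces the number of queries to a polynomial. In fixed dimension, the same dichotomy holds when the contour sets are accessible only through comparisons and normal vectors.

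A finite index also gives a new existence result, Theorem~\ref{thm:exist}. The classical theorems above require continuity and compactness in the same topology. We require only norm continuity and weak compactness.

Our algorithm chooses each improvement at random, favouring alternatives that beat many earlier iterates. The doubling of weights is borrowed from Clarkson's linear programming algorithm~\cite{Clarkson}. The implementation with normal vectors relies on the quantitative Helly theorem~\cite{BKP,Naszodi}, and the existence proof uses a Ramsey argument of Galvin, Rival and Sands~\cite{GRS}.

Section~\ref{sec:prelim} introduces the index and systems of axioms. Section~\ref{sec:exist} treats existence, and Section~\ref{sec:algo} the algorithm. The lower bounds and the classification are proved in Section~\ref{sec:class}.

\section{Preliminaries}\label{sec:prelim}

Let $\succeq$ be a binary relation on a non-empty set $X$. We write $y\succ x$, or $x\prec y$, when $y\succeq x$ holds and $x\succeq y$ does not, and we put
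\[
U^s(x):=\{y\in X: x\prec y\},\qquad L^s(x):=\{y\in X: y\prec x\}.
\]
As in~\cite{BCG}, the relation is \emph{convex$^s$} if all the sets $U^s(x)$ are convex, \emph{upper semicontinuous} if all the sets $L^s(x)$ are open in $X$, and \emph{continuous} if the sets $U^s(x)$ are open in $X$ as well. A point $x$ is a \emph{maximal element} if $U^s(x)=\emptyset$. When we specify only an asymmetric relation $\prec$, it is understood that $x\succeq y$ means $x\not\prec y$. This relation is complete and has the given strict part.

A \emph{chain} of length $m$ is a sequence $x_0\prec x_1\prec\dots\prec x_m$. It is a \emph{cycle} if $m\geq1$ and $x_m=x_0$. A relation without cycles is \emph{acyclic}.

\begin{definition}
Let $\succeq$ be acyclic. A chain is \emph{chordless} if $x_i\not\prec x_j$ whenever $j\geq i+2$. The \emph{index} $\kappa(\succeq)$ is the supremum of the lengths of the chordless chains.
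\end{definition}

Every finite chain contains a chordless subchain with the same endpoints, namely a shortest one. Note also that $\kappa(\succeq)\leq1$ if, and only if, $\prec$ is transitive.

\begin{example}
Let $u$ be quasiconcave on a convex set $X$, and let $G_1,\dots,G_k\subset X$ be convex. A consumer who holds $x$ considers only the alternatives in $G_{\gamma(x)}$, where $\gamma:X\to\{1,\dots,k\}$ is arbitrary. Thus
\[
U^s(x)=\{y\in G_{\gamma(x)}: u(y)>u(x)\}.
\]
This relation is convex$^s$ and acyclic, and $\prec$ need not be transitive. If $\gamma(x_i)=\gamma(x_j)$ in a chain of length $m$, with $i<j<m$, then $x_i\prec x_{j+1}$. Hence the index is at most $k$.
\end{example}

\begin{definition}
An \emph{axiom} is a statement ``for all $x_1,\dots,x_r$, $\Phi$ holds'', where $\Phi$ is a Boolean combination of conditions $x_i\succeq x_j$. A \emph{system} $\A$ is a set of axioms, possibly infinite, satisfied by at least one relation. The relations satisfying it are its \emph{models}. The system is \emph{acyclic} if all its models are, and then $\kappa(\A)$ denotes the supremum of their indices.
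\end{definition}

\begin{remark}\label{rem:axioms}
\begin{enumerate}
\item Reflexivity, completeness, transitivity, quasi-transitivity, acyclicity and Suzumura consistency are systems. So are the definitions of interval orders and semiorders, the Ferrers properties of~\cite{GW}, and the bounded failures of transitivity of~\cite{Chaturvedi}. Antisymmetry is not, because it involves equality.
\item The acyclic relations of index at most $k$ are the models of a system, which we denote by $\A_k$.
\item Let $\succeq$ be a model of $\A$ on $F$, and let $\pi:X\to F$ be any map. The \emph{pullback}, which relates $x$ to $y$ when $\pi(x)\succeq\pi(y)$, is a model of $\A$ on $X$. Its strict part is given by $\pi(x)\succ\pi(y)$.
\end{enumerate}
\end{remark}

We will use two combinatorial consequences of a finite index.

\begin{lemma}\label{lem:count}
Let $\succeq$ be acyclic with $\kappa(\succeq)\leq k$. If each term of a chain $x_0\prec\dots\prec x_m$ is strictly preferred to at most $D$ earlier terms, then $m+1\leq(D+1)^k$.
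\end{lemma}
\begin{proof}
Every term is joined to $x_m$ by a subchain of length at most $k$. At most $D^j$ subchains of length $j$ end at $x_m$. Hence $m+1\leq1+D+\dots+D^k\leq(D+1)^k$.
\end{proof}

The second one is essentially due to Galvin, Rival and Sands~\cite{GRS}, see also~\cite[Section~4.3]{DER}. We include the argument in the form that we need.

\begin{lemma}\label{lem:GRS}
Let $\succeq$ be acyclic with $\kappa(\succeq)\leq k$, and let $x_0\prec x_1\prec\cdots$ be an infinite chain. There are indices $a_1<a_2<\cdots$ such that $\bigcap_{i\leq r}U^s(x_{a_i})\neq\emptyset$ for every $r$.
\end{lemma}
\begin{proof}
For $i<j$, fix a chordless subchain $P(i,j)$ from $x_i$ to $x_j$. Colour a quadruple $i<j<i'<j'$ with a pair $(\alpha,\beta)\in\{0,\dots,k\}^2$ such that term $\beta$ of $P(i',j')$ is strictly preferred to term $\alpha$ of $P(i,j)$. If there is no such pair, use the colour $*$. By Ramsey's theorem, there is an infinite set $h_1<h_2<\cdots$ whose quadruples all have the same colour.

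Suppose that this colour is $*$. Concatenate the chains $P_r:=P(h_r,h_{r+1})$, for $1\leq r\leq k+2$, and label each term with the least $r$ such that it belongs to $P_r$. No term of $P_{r'}$ is strictly preferred to a term of $P_r$ when $r'\geq r+2$. So each step of a subchain raises the label by at most one. A chordless subchain between the two endpoints then has length at least $k+1$, a contradiction.

The colour is therefore a pair $(\alpha,\beta)$. Let $x_{a_i}$ be term $\alpha$ of $P(h_{2i-1},h_{2i})$. Term $\beta$ of $P(h_{2r+1},h_{2r+2})$ is strictly preferred to each of $x_{a_1},\dots,x_{a_r}$.
\end{proof}

\section{Existence of Maximal Elements on Weakly Compact Sets}\label{sec:exist}

In infinite dimensions, feasible sets are often only weakly compact, while preferences are continuous for the norm. We first show that convexity and acyclicity together do not ensure existence in this situation.

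\begin{example}\label{ex:hilbert}
Let $X$ be the closed unit ball of $L^2[0,1]$, and let
\[
f(x):=\frac12\int_0^1\big(t\,x(t)^2+(1-t)x(t)\big)\,dt .
\]
Put $x\prec y$ when $\langle\nabla f(x),y-x\rangle>0$. Since $f$ is convex, $x\prec y$ implies $f(x)<f(y)$, so the relation is acyclic. It is also convex$^s$ and norm continuous. A maximal element would satisfy $\nabla f(x)=\lambda x$, where $\lambda\geq0$, and $\lambda=0$ unless $\|x\|=1$. This equation reads $(\lambda-t)x(t)=(1-t)/2$. For $\lambda<1$ it has no square integrable solution, and for $\lambda\geq1$ it gives $\|x\|\leq1/2$. Hence there is no maximal element.
\end{example}

A norm is \emph{locally uniformly rotund} if $\|z_j\|\to\|z\|$ and $\|z_j+z\|\to2\|z\|$ imply $\|z_j-z\|\to0$. By Troyanski's theorem~\cite{Troyanski}, a Banach space that is the closed linear span of a weakly compact set has an equivalent norm of this kind. For such a norm, each non-empty, weakly compact, convex set $C$ has a unique point $z(C)$ of least norm. The next fact is standard.

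\begin{lemma}\label{lem:LUR}
Assume that the norm is locally uniformly rotund. If $C_1\supset C_2\supset\cdots$ are non-empty, weakly compact, convex sets with intersection $C$, then $z(C_j)\to z(C)$ in norm.
\end{lemma}
\begin{proof}
Write $z_j=z(C_j)$ and $z=z(C)$. The numbers $\|z_j\|$ are non-decreasing and at most $\|z\|$. A weak cluster point of $(z_j)$ lies in $C$ and has norm at most $\lim\|z_j\|$, so this limit is $\|z\|$. Since $(z_j+z)/2\in C_j$, we have $2\|z_j\|\leq\|z_j+z\|\leq2\|z\|$, and the conclusion follows.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $X$ be a non-empty, weakly compact, convex subset of a Banach space. Let $\succeq$ be a convex$^s$ relation on $X$ that is upper semicontinuous for the norm topology. If $\succeq$ is acyclic and has finite index, then it has a maximal element.
\end{theorem}
\begin{proof}
Passing to the closed span of $X$, we may assume that the norm is locally uniformly rotund. Suppose that there is no maximal element. For $z\in X$, let $2r(z)$ be the supremum of the radii $r\leq1$ for which $\{x\in X:\|x-z\|<r\}$ is contained in some set $L^s(y)$. The function $r$ is positive and Lipschitz. Put
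\[
V(z):=\{x\in X:\|x-z\|<r(z)\},
\]
and choose $\varphi(z)\in X$ with $V(z)\subset L^s(\varphi(z))$.

We construct an infinite chain from an arbitrary $x_0$. Fix an enumeration of the non-empty finite subsets of $\{0,1,2,\dots\}$. Once the points $x_s$, $s\in I$, are defined, let
\[
C_I:=\bigcap_{s\in I}\overline{U^s(x_s)},
\]
and let $z_I:=z(C_I)$ if this weakly compact convex set is non-empty. Call $I$ \emph{active} at time $t$ if $\max I\leq t$, $C_I\neq\emptyset$, and $V(z_I)$ meets $\{x_t\}\cup U^s(x_t)$. The set $\{t\}$ is active at time $t$. Let $I$ be the first active set in the enumeration. If $x_t\in V(z_I)$, put $x_{t+1}:=\varphi(z_I)$. Otherwise, choose $x_{t+1}\in V(z_I)\cap U^s(x_t)$. In both cases $x_t\prec x_{t+1}$.

We claim that each set is active only finitely often. If not, let $I$ be the first set that is active infinitely often. Take a time $t$ at which $I$ is active, and from which on no earlier set is active. By construction, $x_{t+1}$ or $x_{t+2}$ equals $\varphi(z_I)$. Since $I$ is active again after time $t+2$, there is a chain from $\varphi(z_I)$ to a point of $V(z_I)$. But $\varphi(z_I)$ is strictly preferred to that point. This gives a cycle and proves the claim.

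Now take $a_1<a_2<\cdots$ from Lemma~\ref{lem:GRS}, and put $I_j:=\{a_1,\dots,a_j\}$. The sets $C_{I_j}$ are non-empty and decreasing. By Lemma~\ref{lem:LUR}, the points $z_{I_j}$ converge in norm to a point $z$ that belongs to every $\overline{U^s(x_{a_i})}$. As $r$ is continuous and positive, $z\in V(z_{I_j})$ for some $j$. This relatively open set then meets every $U^s(x_{a_i})$. So $I_j$ is active at all times $a_i$ with $i\geq j$, contradicting the claim.
\end{proof}

\section{An Algorithm for Relations of Finite Index}\label{sec:algo}

We first describe the algorithm when strict upper contour sets can be inspected directly. We then implement it with normal cones.

Let $X$ be a Polish space with a Borel probability measure $\mu$, and let $\succeq$ be a Borel subset of $X\times X$. From now on,
\[
0<\delta\leq1/2,\qquad \ell:=\log_2(1/\delta),
\]
and $k$ is a positive integer.

\begin{definition}
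A point $x\in X$ is \emph{$\delta$-maximal} if $\mu(U^s(x))<\delta$. A \emph{contour query} at $x$ returns the set $U^s(x)$.
\end{definition}

\begin{remark}
Let $X=[0,1]^n$, with Lebesgue measure.
\begin{enumerate}
\item If $\succeq$ is continuous, then any limit $x$ of $\delta_j$-maximal points, with $\delta_j\to0$, is maximal. Indeed, upper semicontinuity and Fatou's lemma give $\mu(U^s(x))=0$, and $U^s(x)$ is open in $X$.
\item If $\succeq$ has a concave utility function $u$ and $x$ is $\varepsilon^n$-maximal, then $\sup u-u(x)\leq\varepsilon(\sup u-\inf u)$. Indeed, for every $y\in X$, the set $(1-\varepsilon)y+\varepsilon X$ contains a point outside $U^s(x)$. Thus $\delta=\varepsilon^n$ corresponds to the usual accuracy $\varepsilon$.
\end{enumerate}
\end{remark}

\subsection{The Algorithm}

Let $R(x)$ be the set of endpoints of the chains of positive length that start at $x$. Then $U^s(x)\subset R(x)$, and $R(y)\subset R(x)$ whenever $x\prec y$. The graph of $R$ is analytic, hence universally measurable~\cite[Theorem~21.10]{Kechris}, so the integrals below are defined. The sets $R(x)$ are used only in the analysis.

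\begin{lemma}\label{lem:half}
If $\succeq$ is acyclic and $\rho$ is a Borel probability measure on $X$, then $\int\rho(R(y))\,d\rho(y)\leq1/2$.
\end{lemma}
\begin{proof}
The integral is the $\rho\otimes\rho$ measure of the graph of $R$. The image of this graph under $(x,y)\mapsto(y,x)$ has the same measure, and is disjoint from it by acyclicity.
\end{proof}

By Lemma~\ref{lem:count}, a chain must end soon if it avoids the points that beat many earlier iterates. The difficulty is that a contour set might consist only of such points. We prevent this by favouring a point more and more as the number of iterates it beats grows, up to a threshold. The chain then tends to leave it behind before the threshold is reached.

Put $D:=\lceil\log_2(64/\delta)\rceil$ and $T:=(D+1)^k$, so that $8\leq T\leq(\ell+8)^k$.

\begin{itemize}
\item[] {\bf Initialization:} Choose any $x_0\in X$.
\item[] {\bf Iteration} $t=0,\dots,T-1${\bf:} Let $U_t:=U^s(x_t)$. If $\mu(U_t)<\delta$, return $x_t$. Otherwise, define
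\[
d_t(y):=\#\{s<t: y\in U_s\},\qquad w_t(y):=2^{\min\{d_t(y),D\}}.
\]
Let $p_t$ be the probability measure on $U_t$ whose $\mu$-density is proportional to $w_t$. Draw $T$ points from $p_t$, and then $T$ points from $\mu$ conditioned on $U_t$, all independently. Let $x_{t+1}$ be the first of these $2T$ points at which $d_t<D$. If there is none, abort.
\end{itemize}

\begin{theorem}\label{thm:algo}
Let $\succeq$ be acyclic with $\kappa(\succeq)\leq k$. With probability at least $7/8$, the algorithm returns a $\delta$-maximal point. It makes at most $(\ell+8)^k$ contour queries.
\end{theorem}
\begin{proof}
The iterates form a chain, and each is strictly preferred to at most $D$ earlier ones. By Lemma~\ref{lem:count}, the point $x_T$ is never produced. So the algorithm returns or aborts, and it remains to bound the probability of aborting. Define
\[
W_t:=\int_{R(x_t)}w_t\,d\mu,
\]
with $W_t:=0$ if $x_t$ is not produced. Note that $W_0\leq1$. We claim that
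\begin{equation}\label{eq:super}
\E[W_{t+1}\mid x_0,\dots,x_t]\leq(1+1/T)\,W_t .
\end{equation}
We may assume that iteration $t$ is reached and does not return. Put
\[
S:=\{y\in U_t: d_t(y)<D\},\qquad Z:=\int_{U_t}w_t\,d\mu\leq W_t,\qquad a:=p_t(S).
\]
We have $w_{t+1}=2w_t$ on $S$ and $w_{t+1}=w_t$ elsewhere. Both $S$ and $R(x_{t+1})$ are contained in $R(x_t)$. If $a=0$, it follows that $W_{t+1}\leq W_t$. Otherwise, let $\rho$ be $p_t$ conditioned on $S$. Integrating separately outside $S$ and over $S$, we obtain, whenever $x_{t+1}$ is produced,
\[
W_{t+1}-W_t\leq aZ\,\big(2\rho(R(x_{t+1}))-1\big).
\]
Given that one of the first $T$ draws lies in $S$, the point $x_{t+1}$ has law $\rho$. By Lemma~\ref{lem:half}, the right-hand side then has non-positive mean. The complementary event has probability $(1-a)^T$, and on it $W_{t+1}-W_t\leq aZ$. Since $a(1-a)^T\leq1/T$, inequality~\eqref{eq:super} follows.

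Thus $(1+1/T)^{-t}W_t$ is a non-negative supermartingale. By the maximal inequality, the probability that $W_t\geq32$ for some $t\leq T$ is at most $e/32$. If $W_t<32$ and iteration $t$ does not return, then
\[
\mu(U_t\setminus S)\leq2^{-D}W_t<\delta/2\leq\mu(U_t)/2 .
\]
In that case, the last $T$ draws all miss $S$ with probability at most $2^{-T}$. The probability of aborting is therefore at most $e/32+T2^{-T}\leq(e+1)/32<1/8$.
\end{proof}

\begin{remark}\label{rem:stop}
\begin{enumerate}
\item The proof uses the stopping rule only through the inequality $\mu(U_t)\geq\delta$ at the iterations that do not return. With any other rule having this property, the algorithm still returns with probability at least $7/8$.
\item Neither convexity nor continuity was used. Taking $\mu$ uniform on $N\geq2$ points and $\delta=1/N$, we find an exact maximal element of a finite acyclic relation of index at most $k$ with $(\log_2N+8)^k$ queries.
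\end{enumerate}
\end{remark}

\subsection{Implementation with Normal Cones}

For the rest of the paper, $X=[0,1]^n$ with $n\geq2$, and $\mu$ is Lebesgue measure. A relation on $X$ is \emph{admissible} if it is Borel and convex$^s$. Following~\cite{BCG}, we consider the normal cone to a set $K$ at an arbitrary point $z\in\R^n$,
\[
\mathscr{N}_K(z):=\{g\in\R^n:\langle g,y-z\rangle\leq0\text{ for all }y\in K\}.
\]
It contains a unit vector whenever $K$ is convex and $z\notin K$.

\begin{definition}
A \emph{normal query} at $(x,z)\in X\times\R^n$ reports whether $z\in U^s(x)$. If not, it also returns a unit vector of $\mathscr{N}_{U^s(x)}(z)$, selected by an arbitrary measurable rule.
\end{definition}

We need two facts from convex geometry. The first is Nasz\'odi's improvement~\cite[Theorem~1.1]{Naszodi} of a theorem of B\'ar\'any, Katchalski and Pach~\cite{BKP}.

\begin{theorem}\label{thm:helly}
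There are constants $1\leq h_n\leq n^{O(n)}$ with the following property. If a finite family of bounded convex sets in $\R^n$ has an intersection of volume $v>0$, then some subfamily of at most $2n$ sets has an intersection of volume at most $h_nv$.
\end{theorem}

The second is a form of the shallow-cut ellipsoid method. Put $c_n:=n!\,(n+1)^n$.

\begin{lemma}\label{lem:ell}
Let $K$ be the intersection of the strict upper contour sets of at most $2n$ given points, for an admissible relation, and let $0<\eta\leq1/2$. With $n^{O(1)}\log(1/\eta)$ normal queries and arithmetic operations, one can find an ellipsoid $E\supset K$ such that $0<\vol E\leq\max\{\eta,c_n\mu(K)\}$.
\end{lemma}
\begin{proof}
Start from the ball circumscribed about $X$, and stop if the volume is at most $\eta$. In coordinates where the current ellipsoid $E$ is the unit ball, test the $2n$ points $\pm e_i/(n+1)$. If they all lie in $K$, so does their convex hull. Its volume is $2^n/c_n\geq\vol(E)/c_n$, and we stop. Otherwise, a normal query gives a unit vector $g$ with $K\subset\{y\in E:\langle g,y\rangle\leq1/(n+1)\}$. This set lies in an explicit ellipsoid of volume at most $e^{-c/n^3}\vol E$, for an absolute constant $c>0$, see~\cite[Section~3.3]{GLS}. We continue with that ellipsoid.
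\end{proof}

\begin{theorem}\label{thm:normal}
Let $\succeq$ be admissible and acyclic, with $\kappa(\succeq)\leq k$. A $\delta$-maximal point can be found, with probability at least $3/4$, using $(n+\ell)^{Ckn}$ normal queries, where $C$ is an absolute constant. The same bound holds for the number of real arithmetic operations, if square roots and uniform draws from ellipsoids count as operations.
\end{theorem}
\begin{proof}
Define $D$ and $T$ with $\delta':=\delta/c_n$ in place of $\delta$, and put $\eta:=2^{-D}\delta'$. For non-empty $J\subset\{0,\dots,t\}$, write $K_J:=\bigcap_{s\in J}U_s$. At iteration $t$, apply Lemma~\ref{lem:ell} to each $K_J$ with $|J|\leq2n$. This gives at most $T^{2n}$ ellipsoids $E_J$.

If $\vol E_{\{t\}}<\delta$, we return $x_t$, which is $\delta$-maximal. Otherwise $\delta\leq\vol E_{\{t\}}\leq c_n\mu(U_t)$, so $\mu(U_t)\geq\delta'$. By Remark~\ref{rem:stop}, this procedure succeeds with probability at least $7/8$ if the draws are exact. We now simulate them.

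Let $\nu$ be the average of the uniform densities of the ellipsoids $E_J$, and put $\Lambda:=c_nh_nT^{2n}$. We claim that each of the two densities $f$ from which the algorithm draws satisfies
\begin{equation}\label{eq:dom}
f\leq\Lambda\nu\quad\text{almost everywhere.}
\end{equation}
For the uniform density on $U_t$, this follows from $\vol E_{\{t\}}\leq c_n\mu(U_t)$. The other density equals $w_t/Z$ on $U_t$, where $Z=\int_{U_t}w_t\,d\mu\geq\delta'$. Given $y\in U_t$, let $I:=\{s\leq t:y\in U_s\}$. There are finitely many possible sets $I$, so $\mu(K_I)>0$ for almost every $y$. Moreover, $K_I\subset U_t$ and $w_t\geq w_t(y)$ on $K_I$. Therefore $w_t(y)\mu(K_I)\leq Z$. By Theorem~\ref{thm:helly}, some $J\subset I$ with $|J|\leq2n$ satisfies $\mu(K_J)\leq h_n\mu(K_I)$. Then $y\in E_J$ and
\[
w_t(y)\vol E_J\leq\max\{2^D\eta,\;c_nh_nZ\}=c_nh_nZ .
\]
Since $\nu(y)\geq T^{-2n}/\vol E_J$, this proves~\eqref{eq:dom}.

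To draw from $f$, we use the independence Metropolis sampler, as analysed in~\cite{MT}. Start at a point drawn from $\nu$. From the current point $y$, draw $y'$ from $\nu$ and move to it with probability
\[
\min\Big\{1,\frac{f(y')\nu(y)}{f(y)\nu(y')}\Big\},
\]
taken to be $1$ if $f(y)=0$. The normalizing constant of $f$ cancels, so a step costs at most $T$ normal queries. The density $f$ is stationary, and by~\eqref{eq:dom} each transition law dominates $f/\Lambda$. After $r$ steps, the total variation distance to $f$ is thus at most $(1-1/\Lambda)^r$.

Take $r:=\lceil\Lambda\ln(16T^2)\rceil$. The algorithm makes at most $2T^2$ draws, so the simulation lowers the probability of success by at most $1/8$. Finally, $T\leq(n+\ell)^{O(k)}$ and $\Lambda\leq(n+\ell)^{O(kn)}$. The total cost is polynomial in $\Lambda$, which gives the stated bound.
\end{proof}

\begin{remark}\label{rem:transitive}
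For $k=1$, the ordinary ellipsoid method is polynomial in $n$ as well. Keep a point $x$ and an ellipsoid $E\supset U^s(x)$ with centre $z$. If $x\prec z$, replace $x$ by $z$, which preserves the inclusion by transitivity. Now $z\notin U^s(x)$, so a normal query cuts $E$ through its centre. For $k\geq2$ the contour sets are not nested, and earlier cuts are no longer valid.
\end{remark}

\section{A Classification of Rationality Axioms}\label{sec:class}

For a system $\A$, let $Q_c(\A,n,\delta)$ be the least $q$ such that some randomized algorithm, making at most $q$ contour queries, returns a $\delta$-maximal point with probability at least $3/4$ on every admissible model of $\A$. Queries may be made at arbitrary points. Define $Q_N(\A,n,\delta)$ in the same way for normal queries. A normal vector can be selected from $U^s(x)$ and $z$ alone, so $Q_c\leq Q_N$.

\subsection{Lower Bounds}

To each binary word $\sigma$ we attach a box $B(\sigma)$. The empty word receives $X$. The boxes $B(\sigma0)$ and $B(\sigma1)$ partition $B(\sigma)$ into two equal halves, the coordinates being halved in cyclic order and the common face going to $B(\sigma1)$. Each $B(\sigma)$ is convex and has volume $2^{-|\sigma|}$.

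A \emph{pointer map} on $\{0,1\}^m$ assigns to some words $v$ a word $p(v)$ of length at most $m$. The remaining words are \emph{terminal}. We write $v\prec w$ when $p(v)$ is a prefix of $w$. If this relation is acyclic, its pullback to $X$ is admissible. For $x\in B(v)$, it has $U^s(x)=B(p(v))$, or $U^s(x)=\emptyset$ if $v$ is terminal. So a contour query amounts to evaluating $p$ at one word.

A \emph{$q$-search} is a deterministic adaptive procedure that evaluates $p$ at most $q$ times and then names a word. It \emph{succeeds} if that word is terminal. In the next two proofs, we let it make one extra evaluation at the word it names.

\begin{lemma}\label{lem:path}
List the $N=2^m$ words in a uniformly random order $v_1,\dots,v_N$. Put $p(v_i):=v_{i+1}$ for $i<N$, and let $v_N$ be terminal. A $q$-search succeeds with probability at most $(q+1)/N$.
\end{lemma}
\begin{proof}
Suppose that $j$ distinct words have been evaluated and none was terminal. The answers link the words into $N-j$ segments, whose last elements are the words not yet evaluated. All orders of these segments are equally likely. Hence the next new word is terminal with probability $1/(N-j)$. For $q<N$, the probability of failure is at least $\prod_{j=0}^{q}\big(1-\frac1{N-j}\big)=1-\frac{q+1}{N}$.
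\end{proof}

The next construction nests the problem of guessing a hidden word from its matching prefixes, known in black-box optimization as LeadingOnes~\cite{DJW}. The nesting resembles recursive Fourier sampling~\cite{BV}.

\begin{lemma}\label{lem:keys}
For all $k,b\geq1$, there is a random pointer map on $\{0,1\}^{kb}$ whose relation is always acyclic with index at most $k$, and on which a $q$-search succeeds with probability at most $(q+1)(2/b)^k$.
\end{lemma}
\begin{proof}
Write $v=(v^1,\dots,v^k)$ with $v^j\in\{0,1\}^b$. A \emph{node of level $j$}, for $1\leq j\leq k$, is a tuple $(v^1,\dots,v^{j-1})$. Give each node an independent uniform \emph{key} in $\{0,1\}^b$.

To evaluate $p(v)$, run through $j=k,k-1,\dots,1$, comparing $v^j$ from left to right with the key of $(v^1,\dots,v^{j-1})$. Stop at the first disagreement. If there is none, $v$ is terminal. Otherwise, let $j(v)$ be the level at which it occurs. Then $p(v)$ is the prefix of $v$ that ends at the disagreeing bit, with that bit flipped.

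Let $h_j(v)$ be the length of the longest common prefix of $v^j$ and the key of $(v^1,\dots,v^{j-1})$. If $v\prec w$, then $h_j(w)=h_j(v)$ for $j<j(v)$, and $h_j(w)>h_j(v)$ for $j=j(v)$. So $(h_1,\dots,h_k)$ increases lexicographically, and the relation is acyclic. Next, for non-terminal words $u$ and $v$,
\begin{equation}\label{eq:prefix}
u\prec v\ \text{ and }\ j(v)\geq j(u)\quad\Longrightarrow\quad p(u)\text{ is a prefix of }p(v).
\end{equation}
Indeed, $v$ begins with $p(u)$, and the bits of $p(u)$ at level $j(u)$ agree with their key. So the disagreeing bit of $v$ comes after $p(u)$. By~\eqref{eq:prefix}, a chordless chain $u_0\prec\dots\prec u_r$ has $j(u_0)>\dots>j(u_{r-1})$. Hence $r\leq k$.

Now consider a $q$-search. A \emph{trial of level $j$} is a tuple $(v^1,\dots,v^j)$ for which $v^j$ is compared with the key of $(v^1,\dots,v^{j-1})$. If they agree entirely, that node is \emph{opened}. Let $P_j$ and $S_j$ be the numbers of distinct trials and of opened nodes of level $j$. A trial of level $j<k$ is itself an opened node of level $j+1$. Therefore
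\[
P_k\leq q+1,\qquad P_j\leq S_{j+1}\quad(j<k).
\]
A key bit read for the first time causes a disagreement with probability $1/2$, given everything read before. Each trial has at most one disagreement, and repeating a trial reads no new bits. So the expected number of distinct key bits read at level $j$ is at most $2\,\E P_j$. Opening a node requires reading all $b$ bits of its key, whence $b\,\E S_j\leq2\,\E P_j$. Combining these inequalities gives $\E S_1\leq(2/b)^k(q+1)$. Success implies $S_1=1$, which completes the proof.
\end{proof}

\subsection{The Classification}

We can now describe every system of axioms.

\begin{theorem}\label{thm:main}
Every system $\A$ falls under exactly one of the following cases. The conclusions hold for all $n\geq2$.
\begin{enumerate}
\item $\A$ is not acyclic. Then, for all sufficiently small $\delta$, some admissible model of $\A$ has no $\delta$-maximal point.
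\item $\A$ is acyclic and $\kappa(\A)=\infty$. Then
\[
\frac{3}{16\delta}-1\leq Q_c(\A,n,\delta)\leq\frac8\delta+1,
\]
and the lower bound also holds for $Q_N$.
\item $\A$ is acyclic and $\kappa(\A)\leq k$ for some positive integer $k$. Then, with an absolute constant $C$,
\[
Q_c(\A,n,\delta)\leq(\ell+8)^k\qquad\text{and}\qquad Q_N(\A,n,\delta)\leq(n+\ell)^{Ckn}.
\]
\end{enumerate}
Moreover, for every $k\geq1$,
\begin{equation}\label{eq:sharp}
Q_c(\A_k,n,\delta)\geq\frac34\left(\frac12\Big\lfloor\frac{\ell-1}{k}\Big\rfloor\right)^k-1 .
\end{equation}
Thus $Q_c(\A_k,n,\delta)$ has order $\log^k(1/\delta)$ as $\delta\to0$, with constants depending only on $k$.
\end{theorem}
\begin{proof}
\emph{Item 1.} Take a model that has a cycle, and a shortest cycle in it, of length $r$. The only strict preferences among its terms are the $r$ consecutive ones, since any other would give a shorter cycle. Partition $X$ into $r$ slabs of equal volume, and map them to these terms. By Remark~\ref{rem:axioms}, the pullback is a model of $\A$. Each of its strict upper contour sets is a slab. So it is admissible, and it has no $\delta$-maximal point for $\delta\leq1/r$.

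\emph{Item 2.} For the upper bound, draw $x_{t+1}$ uniformly from $U^s(x_t)$ as long as $\mu(U^s(x_t))\geq\delta$. By Lemma~\ref{lem:half}, each move lowers $\mu(R(x_t))$ by at least $\delta/2$ in conditional expectation. The expected number of moves is therefore at most $2/\delta$. By Markov's inequality, there are at most $8/\delta$ moves with probability at least $3/4$.

For the lower bound, put $m:=\lfloor\ell\rfloor-1$ and $N:=2^m$, so that $2\delta\leq1/N<4\delta$. Some model of $\A$ contains a chordless chain $y_1\prec\dots\prec y_N$. By acyclicity, these are the only strict preferences among its terms. For any ordering $v_1,\dots,v_N$ of $\{0,1\}^m$, map $B(v_i)$ to $y_i$. The pullback is an admissible model of $\A$. Its contour sets are those of the pointer map in Lemma~\ref{lem:path}, and its $\delta$-maximal points form the box $B(v_N)$.

Suppose that an algorithm succeeds with probability at least $3/4$ on each of these models, using $q$ queries. Averaging over the ordering and fixing the algorithm's random choices, we obtain a $q$-search with success probability at least $3/4$. Lemma~\ref{lem:path} gives $q+1\geq3N/4>3/(16\delta)$.

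\emph{Item 3} follows from Theorems~\ref{thm:algo} and~\ref{thm:normal}.

Finally, put $b:=\lfloor(\ell-1)/k\rfloor$, which we may assume positive. The pointer maps of Lemma~\ref{lem:keys} give admissible models of $\A_k$ whose non-empty contour sets have volume at least $2^{-kb}\geq2\delta$. The same averaging argument yields $(q+1)(2/b)^k\geq3/4$, which is~\eqref{eq:sharp}.
\end{proof}

The relations used above are not continuous. We finish by showing that continuity and completeness do not remove the difficulty. As in the existence theorems, no modulus of continuity is prescribed.

\begin{proposition}\label{prop:cont}
The lower bound in item~2 of Theorem~\ref{thm:main} holds for the class of complete, continuous, convex$^s$ and acyclic relations on $X$. The bound~\eqref{eq:sharp} holds for those among them whose index is at most $k$.
\end{proposition}
\begin{proof}
Consider either of the two random pointer maps in the last proof, and let $m$ be the length of its words. For $|\sigma|\leq m$, let $B^\circ(\sigma)$ be the open box of points whose distance to $\R^n\setminus B(\sigma)$, in the maximum norm, exceeds $\eta$. Fix $\eta>0$ so small that each $B^\circ(\sigma)$ has at least half the volume of $B(\sigma)$, hence volume at least $\delta$.

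The boxes $B(v)$ with $|v|=m$ form a grid. Draw $\tau$ uniformly from $]0,\eta[$, independently of $p$, and move each interior grid hyperplane $\{x_i=c\}$ to $\{x_i=c+\tau\}$. Let $G_\tau$ be the union of the moved hyperplanes. Then $X\setminus G_\tau$ consists of relatively open cells $C_\tau(v)$, one for each $v$. Define
\[
U^s(x):=B^\circ(p(v))\quad\text{if $x\in C_\tau(v)$ and $v$ is not terminal,}
\]
and $U^s(x):=\emptyset$ otherwise. These sets are convex, and the graph of $\prec$ is open in $X\times X$.

Every point of $C_\tau(w)$ is within distance $\tau<\eta$ of $B(w)$. So $B^\circ(\sigma)$ meets $C_\tau(w)$ only if $\sigma$ is a prefix of $w$. A chain outside $G_\tau$ therefore gives a chain of words, and only the last term of a chain can lie in $G_\tau$. Hence the new relation is acyclic. For the maps of Lemma~\ref{lem:keys}, the conclusion of~\eqref{eq:prefix} gives $B^\circ(p(v))\subset B^\circ(p(u))$. So the levels still decrease along chordless chains, and the index is at most $k$.

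Fix a deterministic algorithm making at most $q$ contour queries. The answers belong to a finite set that does not depend on $\tau$. Thus only finitely many points can ever be queried or returned, and for almost every $\tau$ none of them lies in $G_\tau$. For each such $\tau$, the algorithm acts as a $q$-search, and its output is $\delta$-maximal only if that search succeeds. Lemmas~\ref{lem:path} and~\ref{lem:keys} now give the same bounds as before.
\end{proof}

\section{Conclusions}

We classified the systems of universal rationality axioms by the number of queries needed to find an approximately maximal element. This number is polylogarithmic exactly when the axioms exclude cycles and bound the length of chordless chains. For all other acyclic systems, exhaustive search is optimal up to a constant factor. Unlike the method of~\cite{BCG}, our algorithm needs neither a numerical representation nor transitivity. The same condition on chains gives maximal elements on weakly compact sets, and Example~\ref{ex:hilbert} shows that it cannot be omitted there.

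One question remains open. For $\delta=\varepsilon^n$ and fixed $k$, our bound on contour queries is polynomial in both $n$ and $\log(1/\varepsilon)$. Our bound on normal queries and running time is polynomial only when $n$ is fixed. We do not know whether it can be made polynomial in $n$ for $k\geq2$.

\end{document}
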